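# Actively Learning Conjunctive Queries of Bounded Symmetry Depth under $\mathcal{ELH}^r$-Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of conjunctive queries (CQs) under $\mathcal{ELH}^r$-ontologies with membership and equivalence queries. Funk, Jung and Lutz showed that, without role inclusions, CQs are polynomial time learnable if they are chordal, symmetry-free, and of bounded arity. We replace these conditions by one parameter, the *symmetry depth*, which is zero for all their queries. The following are learnable in polynomial time with hypotheses from the class itself: (1) CQs of bounded symmetry depth, with arbitrary cycles and arity; (2) $\mathcal{ELI}$-concepts of bounded symmetry depth; and (3) without role inclusions, chordal symmetry-free CQs of any arity, provided that each variable occurs boundedly often in the head. The proviso in (3) cannot be dropped, even for the empty ontology.

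## 1 Introduction

A domain expert can often judge whether an answer is correct without being able to write the query that produces it. Angluin's model of exact learning [Ang88] turns such judgements into a method for constructing the query. An ontology complicates the task, since the query may match objects that the ontology generates and that no example mentions.

We use the protocol of Funk, Jung and Lutz [FJL21]. The learner knows an ontology $\mathcal O$, the arity of the target CQ $q_T$, and a finite signature $\Sigma$ containing the symbols of both. A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(\bar a)$. An *equivalence query* proposes a hypothesis from the class being learned. Unless it is equivalent to $q_T$ under $\mathcal O$, the oracle returns a pair $\mathcal A,\bar a$ on which the two disagree. A class is *polynomial time learnable* if the time spent is at every moment polynomial in $\|q_T\|$, $\|\mathcal O\|$, $|\Sigma|$, and the size of the largest counterexample so far. *Polynomial query learnability* bounds only the total size of the queries.

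To our knowledge, the strongest positive result for the $\mathcal{EL}$ family is still Theorem 1 of [FJL21]; see also [Fun25]. Under $\mathcal{EL}^r$-ontologies, it covers $\mathcal{EL}$-concepts, symmetry-free $\mathcal{ELI}$-concepts, and chordal symmetry-free CQs of bounded arity. Unbounded arity is covered only if arbitrary CQs are allowed as hypotheses.

Our main result is an algorithm that learns *every* CQ under $\mathcal{ELH}^r$-ontologies. Its running time is polynomial once $\|\mathcal O\|$ is replaced by $\|\mathcal O\|^{k+1}$, where $k$ is the symmetry depth of the target. The learner need not know $k$. All classes of [FJL21] have depth zero, and their theorem is improved in four ways.

- Chordality is not needed.
- Symmetries of any fixed depth are allowed. This covers all $\mathcal{ELI}$-concepts with boundedly many nested inverse roles.
- The arity is unbounded, and hypotheses still belong to the class.
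- Role inclusions are allowed, an extension conjectured in [FJL21].

For $\mathcal{EL}$-concepts, we prove that conjecture as stated. For the other classes, we measure symmetry modulo the role inclusions. Without this adjustment, adding a synonym $r'$ for each role name $r$ and replacing $r^-$ by $r'^-$ would make every $\mathcal{ELI}$-concept symmetry-free.

We also explain the arity bound for chordal symmetry-free CQs. It can be weakened to a bound on the number of occurrences of each variable in the head. With no bound at all, the class is not polynomial query learnable.

The appendix contains the proofs.

**Related work.** Learning by products and minimization goes back to [CDK13]. From [FJL21] we take the use of compact models in the product, the reduction to normal form, and the idea behind the bound on the number of rounds. Our Twist and Unwind steps are variants of the cycle doubling in [KOW16, FJL21]. Our Cut step is a relativized dual of a path, in the spirit of [NT00, CD21]. Making the chase finite by truncating histories is due to Rosati [Ros11]; see also [BGO14]. The folding of queries into trees resembles the treatment of forks in [LTW09]. Our lower bound builds on the observation in [CD21] that repeated answer variables force large frontiers. The later results on learning $\mathcal{ELI}$-concepts in [FJL22a, FJL22b] concern DL-Lite ontologies and are incomparable with ours.

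## 2 Preliminaries

**Concepts and Ontologies.** $\mathcal{ELI}$-concepts are built from $\top$ and concept names using $C\sqcap D$, $\exists r.C$, and $\exists r^-.C$. Those without inverse roles are $\mathcal{EL}$-concepts. An *$\mathcal{ELH}^r$-ontology* is a finite set of axioms $C\sqsubseteq D$, $\exists r^-.\top\sqsubseteq C$, and $r\sqsubseteq s$, where $C,D$ are $\mathcal{EL}$-concepts and $r,s$ are role names. Without *role inclusions* $r\sqsubseteq s$, it is an *$\mathcal{EL}^r$-ontology*. The *subrole* relation is the reflexive transitive closure of the role inclusions. In *normal form*, all other axioms have one of the shapes
$$A_1\sqcap A_2\sqsubseteq A,\qquad A_1\sqsubseteq\exists r.A,\qquad \exists r.A_1\sqsubseteq A,\qquad \exists r^-.\top\sqsubseteq A,$$
with $A,A_1,A_2$ concept names or $\top$.

**CQs and Homomorphisms.** A *CQ* is a finite nonempty set of atoms $A(x)$, $r(x,y)$, and $\top(x)$, together with a tuple of variables, its *head*. Every variable $x$ carries $\top(x)$. The head may contain repetitions. Its members are the *answer variables*, and all other variables are *quantified*. ELQ and ELIQ are the $\mathcal{EL}$- and $\mathcal{ELI}$-concepts, viewed as unary tree-shaped CQs.

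We identify a pair $\mathcal A,\bar a$ with a CQ, and view an interpretation with a distinguished tuple as a possibly infinite CQ. Homomorphisms preserve atoms and the head, and $q\to p$ means that one exists. Containment under $\mathcal O$ is written $p\subseteq_{\mathcal O}q$. For $p=(\mathcal A,\bar a)$, it is equivalent to $\mathcal A,\mathcal O\models q(\bar a)$.

The *graph* of a CQ joins distinct variables that share a role atom. Walks, paths, cycles, and connectedness refer to this graph, and paths do not repeat variables. A *loop* is an atom $r(x,x)$. An atom $r(x,y)$ with $x\ne y$ is *cyclic* if its edge lies on a cycle or a second atom joins $x$ and $y$.

**Important Classes of CQs.** A CQ is *chordal* if each cycle of length at least four through a quantified variable has a chord. A *symmetry* is a pair of non-cyclic atoms $r(y_1,x),r(y_2,x)$ with $y_1\ne y_2$, $x$ quantified, and no loop at $x$, $y_1$, or $y_2$. As in [FJL21], $\mathrm{CQ}^{\rm csf}$ consists of the chordal CQs without symmetries, and $\mathrm{ELIQ}^{\rm sf}$ of the ELIQs without a subconcept $\exists r.(C\sqcap\exists r^-.D)$. Let $\mathrm{CQ}^{\rm csf}[w]$ contain those members of $\mathrm{CQ}^{\rm csf}$ in whose head no variable occurs more than $w$ times. It includes all members of arity at most $w$.

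A *cone* of a CQ $q$ is a connected set $K$ of quantified variables with a *level* function $\ell:K\to\mathbb N$ such that:

1. some variable has level $0$;
2. if $r(x,y)\in q$ and $x\in K$, then $y\in K$ and $\ell(y)=\ell(x)+1$;
3. if $y\in K$ and $\ell(y)>0$, then $x\in K$ for all $r(x,y)\in q$, and the role names of these atoms have a common subrole.

Cones are the parts of $q$ that might fold into a tree generated by the ontology. The *depth* of a cone is the least $k$ such that all its variables of level $0$ are connected within $\{y\in K\mid\ell(y)\le k\}$. The *symmetry depth* $\mathrm{sd}(q)$ is the largest depth of a cone of $q$, or $0$ if there is none. It depends on $\mathcal O$ only through the role inclusions, and adding role atoms implied by them does not change it. We write $\mathrm{CQ}^{\le k}$ and $\mathrm{ELIQ}^{\le k}$ for the CQs and ELIQs of symmetry depth at most $k$.

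For example, $\exists s.\exists r^k.\exists(r^-)^k.A$ has symmetry depth $k$. Directed cycles have depth $0$. A rectangular grid with edges directed rightwards and downwards has depth at most $1$ if it uses one role name. It has depth $0$ if the two directions use role names without a common subrole.

**Lemma 1.**
1. *A CQ $q$ has at most $|\mathrm{var}(q)|$ cones, and they can be computed in polynomial time.*
2. *An ELIQ in which inverse roles are nested at most $k$ deep is in $\mathrm{ELIQ}^{\le k}$.*
3. *Without role inclusions, $\mathrm{ELIQ}^{\rm sf}\subseteq\mathrm{ELIQ}^{\le0}$ and $\mathrm{CQ}^{\rm csf}\subseteq\mathrm{CQ}^{\le0}$.*

**Universal Models.** Let $\mathcal O$ be in normal form and $p$ a CQ. The *saturation* of $p$ adds all atoms over $\mathrm{var}(p)$ entailed by $p$ and $\mathcal O$. It is computable in polynomial time [BBL08], and its new role atoms come from role inclusions alone. We call $p$ *saturated* if nothing is added. Let $\mathrm{tp}(a)$ be the set of concept names entailed at $a$.

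A *letter* is a pair $\lambda=(r,A)$ such that $\mathcal O$ contains an axiom $A_1\sqsubseteq\exists r.A$. A set $T$ *triggers* $\lambda$ if there is such an axiom with $A_1\in T\cup\{\top\}$. Let $\mathrm{tp}(\lambda)$ be the set of concept names $B$ with $\mathcal O\models A\sqcap\exists r^-.\top\sqsubseteq B$.

A *trace* with *root* $a\in\mathrm{var}(p)$ and *length* $d\ge0$ is a word $a\lambda_1\cdots\lambda_d$ in which $\mathrm{tp}$ of each symbol triggers the next. It is *anonymous* if $d>0$. The *universal model* $\mathcal U_p$ extends the saturation of $p$ as follows. For each trace $t\lambda$ with $\lambda=(r,A)$, it contains $B(t\lambda)$ for all $B\in\mathrm{tp}(\lambda)$, and $s(t,t\lambda)$ whenever $r$ is a subrole of $s$. It is standard that $\mathcal U_p$ is a model of $\mathcal O$ and that
$$p\subseteq_{\mathcal O}q\iff q\to\mathcal U_p,$$
see [LTW09]. For $h:q\to\mathcal U_p$, let $h^*(y)$ be the root of $h(y)$.

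For $k\ge0$ and $N\ge2$, the *compact model* $\mathcal C^{k,N}_p$ is the quotient of $\mathcal U_p$ that identifies two traces if

- they have the same root;
- they have the same last $k+1$ letters (all letters, if there are fewer); and
- their lengths are equal, or are both at least $N$ and congruent modulo $N$.

Counting modulo $N$ will replace chordality, and remembering $k+1$ letters will replace symmetry-freeness.

**Lemma 2.** *$\mathcal C^{k,N}_p$ is a model of $\mathcal O$, computable in time polynomial in $\|p\|$, $N$, and $\|\mathcal O\|^{k+1}$. If $\mathrm{sd}(q)\le k$ and $|\mathrm{var}(q)|<N$, then $q\to\mathcal C^{k,N}_p$ implies $q\to\mathcal U_p$.*

## 3 Learning under $\mathcal{ELH}^r$-Ontologies

**Theorem 1.** *For all $k\ge0$ and $w\ge1$, the following are polynomial time learnable using membership and equivalence queries:*
1. *$\mathrm{CQ}^{\le k}$ under $\mathcal{ELH}^r$-ontologies;*
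2. *$\mathrm{ELIQ}^{\le k}$ and ELQ under $\mathcal{ELH}^r$-ontologies;*
3. *$\mathrm{CQ}^{\rm csf}[w]$ under $\mathcal{EL}^r$-ontologies.*

*The algorithms in Points 1 and 2 do not depend on $k$. Their hypotheses have symmetry depth at most $\mathrm{sd}(q_T)$. Their running time is bounded by a fixed polynomial in $\|q_T\|$, $|\Sigma|$, $\|\mathcal O\|^{\mathrm{sd}(q_T)+1}$, and the size of the largest counterexample so far.*

Fix $\mathcal Q\in\{\mathrm{CQ},\mathrm{ELIQ},\mathrm{ELQ},\mathrm{CQ}^{\rm csf}[w]\}$ and a target $q_T\in\mathcal Q$, and put $n=|\mathrm{var}(q_T)|$. In the last case, $\mathcal O$ has no role inclusions. Symbols outside $\Sigma$ are deleted from counterexamples.

### 3.1 Reduction to Normal Form

The reduction of [FJL21] carries over, since unfolding auxiliary concept names does not increase the symmetry depth.

**Proposition 1.** *It suffices to prove Theorem 1 for ontologies in normal form.*

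### 3.2 Algorithm Overview

A CQ $p$ is *positive* if $p\subseteq_{\mathcal O}q_T$. One membership query decides this. It is *minimal* if it is saturated and positive, and deleting a quantified variable with all its atoms never leaves a positive CQ. Deletions preserve saturation. Hence, from a saturated positive $p$, greedy deletion yields a minimal CQ $\mathsf{minimize}(p)$.

Let $q^\bot$ have a single variable, which fills all head positions, and contain all $\Sigma$-atoms over it. For $\mathrm{CQ}^{\rm csf}[w]$, this choice is modified in Section 3.4.

> **Algorithm 1.**
> 1. Set $q_H:=\mathsf{refine}(q^\bot)$, $k:=0$, and $N:=2$.
> 2. Pose $q_H$ as an equivalence query. If the answer is yes, return $q_H$. Otherwise let $q_E$ be the counterexample.
> 3. Set $p:=\mathsf{refine}(\mathcal C^{k,N}_{q_H}\times\mathcal C^{k,N}_{q_E})$, where $\times$ is the direct product.
> 4. If $\mathrm{sd}(p)\le k$ and $|\mathrm{var}(p)|<N$, set $q_H:=p$ and go to 2.
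> 5. Set $k:=\max(k,\mathrm{sd}(p))$ and $N:=\max(N,|\mathrm{var}(p)|+1)$, and go to 3.

Line 4 accepts a hypothesis only when Lemma 2 applies to it. The next lemma ensures that Line 5 never raises $k$ above $\mathrm{sd}(q_T)$.

**Lemma 3.** *On each input $p$ that it receives in Algorithm 1, $\mathsf{refine}$ runs in time polynomial in $\|p\|$, $\|q_T\|$, $\|\mathcal O\|$, and $|\Sigma|$. It returns a minimal CQ $p'$ with $p'\to p$ and $\mathrm{sd}(p')\le\mathrm{sd}(q_T)$. Moreover, $p'\in\mathcal Q$, in the tree cases after dropping implied role atoms.*

Implied role atoms are dropped only when a hypothesis is posed or returned. The number of rounds is bounded as follows.

**Lemma 4.** *Let $p_0,\dots,p_t$ be minimal CQs over $\Sigma$ with $p_{i+1}\to\mathcal U_{p_i}$ and $p_i\not\to\mathcal U_{p_{i+1}}$ for all $i<t$. Then $t$ is polynomially bounded in $n$, $|\Sigma|$, and $\|\mathcal O\|$.*

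### 3.3 The refine Subroutine

A *cover* of a saturated CQ $p$ is a CQ $p^+$, closed under the role inclusions, with a homomorphism $\pi:p^+\to p$ such that each $x$ carries the same concept names as $\pi(x)$. Covers are saturated, because homomorphisms preserve entailed atoms. A *section* is a homomorphism $\sigma:p\to p^+$ with $\pi\circ\sigma=\mathrm{id}$. A cover without a section is *strict*.

The subroutine first minimizes its input. It then lists polynomially many strict covers of the current CQ $p$, called *candidates*. If some candidate $p^+$ is positive, it repeats this with $\mathsf{minimize}(p^+)$ in place of $p$. Otherwise it returns $p$.

To *double* a set of variables, replace each member $c$ by copies $c^0,c^1$ and include every atom that projects to an atom of $p$.

**Cut.** Let $P=c_0,\dots,c_m$ be a path with $m\ge1$ whose inner variables are quantified. To obtain $\mathsf{Cut}(p,P)$, double its variables and do the following:

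- for each $i<m$, remove all atoms between $c_i^1$ and $c_{i+1}^0$;
- if $c_0$ is an answer variable, replace it by $c_0^1$ in the head, and otherwise delete $c_0^0$;
- if $c_m$ is an answer variable, replace it by $c_m^0$ in the head, and otherwise delete $c_m^1$.

For every cone $K$ of $p$ and every two distinct variables of level $0$ in it, choose one path $P$ in $K$ between them. Then $\mathsf{Cut}(p,P)$ is a candidate, for every choice of $\mathcal Q$.

**Lemma 5.** *Every Cut is a strict cover. If $p$ is minimal and $\mathrm{sd}(p)>\mathrm{sd}(q_T)$, then one of these candidates is positive.*

**Unwind.** Let $\alpha_1,\dots,\alpha_e$, $e\ge1$, be the role atoms whose set of variables is $\{a,b\}$, where possibly $a=b$. Put $\nu(\alpha_j)=j$, and $\nu(\alpha)=0$ for all other role atoms. The variables of $\mathsf{Unwind}(p,a,b)$ are the pairs $(c,i)\in\mathrm{var}(p)\times\mathbb Z_{2e+1}$, labelled with the concept names of $c$. Each $\alpha=r(c,d)$ in $p$ contributes all atoms $r((c,i),(d,i+\nu(\alpha)))$. We close the result under the role inclusions and replace the answer variable $x$ by $(x,0)$.

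For $\mathcal Q\in\{\mathrm{ELIQ},\mathrm{ELQ}\}$, this is a further candidate whenever

- (i) $a=b$; or
- (ii) $a\ne b$ and no $\alpha_j$ implies all the others via the role inclusions; or
- (iii) $a\neq b$ and the edge $\{a,b\}$ lies on a cycle.

**Lemma 6.** *If $p$ is minimal and $q_T$ is an ELIQ, then all these candidates are positive strict covers.*

### 3.4 Chordal Queries of Unbounded Arity

Let $\mathcal Q=\mathrm{CQ}^{\rm csf}[w]$. After doubling a cycle, the algorithm of [FJL21] tries exponentially many placements of the answer variables. We avoid this search by cutting the cycle between two consecutive answer variables.

The learner first finds the *pattern* of $q_T$, that is, the partition of the head positions according to the variable they carry. Take the CQ with all $\Sigma$-atoms over $\{0,1\}$ whose head has $1$ exactly at the positions in a set $S$. It is positive iff $S$ is a union of blocks of the pattern. Testing all $S$ with $|S|\le w$ therefore reveals the pattern. We let $q^\bot$ have a head with this pattern and all $\Sigma$-atoms over its answer variables. For arity zero, $q^\bot$ is unchanged.

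A positive CQ that maps homomorphically to a CQ with the pattern of $q_T$ has this pattern too. So all positive CQs built by Algorithm 1 have it.

**Twist.** Let $C=c_0,\dots,c_{m-1}$ be a chordless cycle with $m\ge4$ and at most one answer variable. To obtain $\mathsf{Twist}(p,C)$, double its variables. For $\varepsilon\in\{0,1\}$, remove the atoms between $c_i^\varepsilon$ and $c_{i+1}^{1-\varepsilon}$ for $i<m-1$, and those between $c_{m-1}^\varepsilon$ and $c_0^\varepsilon$. An answer variable $c$ on $C$ is replaced by $c^0$.

We add the following candidates.

- If $p$ is not chordal, choose a chordless cycle $C$ of length at least four through a quantified variable. If it has at most one answer variable, add $\mathsf{Twist}(p,C)$. Otherwise orient $C$, and add $\mathsf{Cut}(p,P)$ for each arc $P$ from one answer variable to the next.
- For each symmetry $r(a,b),r(c,b)$ of $p$, add the Cut of the path $a,b,c$.

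**Lemma 7.** *These candidates are strict covers. If $p$ is minimal, has the pattern of $q_T$, and is not in $\mathrm{CQ}^{\rm csf}$, then one of them is positive.*

## 4 Learning with Repeated Answer Variables

The bound $w$ was used only to find the pattern of the target. It is nevertheless needed.

**Theorem 2.** *$\mathrm{CQ}^{\rm csf}$ is not polynomial query learnable using membership and equivalence queries. Targets of arity $d$ with four role atoms require at least $2^{d-1}-2$ queries, even for the empty ontology and a single role name.*

The targets are paths whose two endpoints fill the head in a secret pattern. On constant tuples, they all ask for a closed walk of length four, which no chordal hypothesis with a constant head expresses. This lets the oracle refute hypotheses without revealing the pattern. In contrast, Point 1 of Theorem 1 learns the same targets with hypotheses from $\mathrm{CQ}^{\le0}$.

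## 5 Conclusion

Bounded symmetry depth suffices for polynomial time learning under $\mathcal{ELH}^r$-ontologies, whatever the cycles and the arity of the target. For unbounded depth, our bound is exponential, and we do not claim polynomial time learnability of all CQs or all ELIQs. A natural next step is to admit role chains. This needs a further idea, since saturating a strict cover could then create a section.

## A Appendix Preliminaries

We use two observations repeatedly.

**(O1)** Let $p$ be saturated, $h:q\to\mathcal U_p$, and $r(y,z)\in q$. Either $r(h(y),h(z))\in p$, or $h(z)=h(y)\lambda$ for a letter whose role is a subrole of $r$. In the second case, $h^*(y)=h^*(z)$.

**(O2)** In a chordal CQ, an edge that has a quantified endpoint and lies on a cycle also lies on a triangle. Indeed, a shortest cycle through the edge has no chord.

**Lemma 8.**
1. *If $p'$ is saturated and $g:p'\to\mathcal U_p$, then $bu\mapsto g(b)u$ is a homomorphism $\mathcal U_{p'}\to\mathcal U_p$.*
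2. *If $p$ is minimal and $h:q_T\to\mathcal U_p$, then $h^*$ is onto $\mathrm{var}(p)$. In particular, $|\mathrm{var}(p)|\le n$.*
3. *If $p,p'$ are minimal and $g:p'\to\mathcal U_p$, then $g^*$ is onto $\mathrm{var}(p)$.*

*Proof.* For Point 1, all of $\mathrm{tp}(b)$ holds at $g(b)$. So every letter triggered at $b$ is triggered at $g(b)$, and $g(b)u$ is a trace. The atoms added with an anonymous trace depend only on its last letter and are therefore preserved.

For Point 2, suppose that $h^*$ misses $c$. Then $c$ is quantified and is not the only variable. As $p$ is saturated, $\mathcal U_{p-c}$ is the restriction of $\mathcal U_p$ to the traces whose root is not $c$. Thus $p-c$ is positive, a contradiction.

For Point 3, compose a homomorphism $q_T\to\mathcal U_{p'}$ with the map of Point 1 and apply Point 2. ∎

**Lemma 9.** *Let $\pi:p^+\to p$ be a cover and $h:q\to\mathcal U_p$. Let $f:\mathrm{var}(q)\to\mathrm{var}(p^+)$ preserve the head and satisfy $\pi\circ f=h^*$. Suppose that for each $r(y,z)\in q$, we have $r(f(y),f(z))\in p^+$ if $h(y),h(z)\in\mathrm{var}(p)$, and $f(y)=f(z)$ otherwise. Then $q\to\mathcal U_{p^+}$.*

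*Proof.* Write $h(y)=h^*(y)u_y$. Since $\mathrm{tp}(f(y))=\mathrm{tp}(h^*(y))$, the word $f(y)u_y$ is a trace with the same concept names as $h(y)$. By (O1) and the assumption, $y\mapsto f(y)u_y$ also preserves role atoms. ∎

## B Proofs for Section 2

**Proof of Lemma 1.** For Point 1, start from a variable $x$ at level $0$ and add the variables and levels forced by Conditions 2 and 3, stopping at any violation. If $x$ has level $0$ in a cone $K$, then every neighbour in $K$ of an added variable is added too. By connectedness, the procedure returns $K$. So each variable has level $0$ in at most one cone, which we can compute.

For Point 2, let $K$ be a cone of an ELIQ and $x$ its variable closest to the root. The parent of $x$ is outside $K$. By Condition 2, their atom points to $x$, and by Condition 3, $\ell(x)=0$. The path from $x$ to any other variable of level $0$ lies in $K$ and leads away from the root. If it reaches level $j$, it needs $j$ inverse roles to return to level $0$. Hence $j\le k$.

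For Point 3, suppose that a path in a cone $K$ joins two distinct variables of level $0$. Let $z$ have maximal level on it. Then $\ell(z)>0$, and its two neighbours on the path give atoms $r(z_1,z),r(z_2,z)$. The role names agree by Condition 3.

In an ELIQ, we may start the path at the variable $x$ above, and obtain a subconcept $\exists r.(C\sqcap\exists r^-.D)$. In a chordal CQ, note that all neighbours of $z$ are in $K$, every atom within $K$ raises the level by one, and all atoms into $z$ use $r$. So $z,z_1,z_2$ have no loops, no second atom joins $z_i$ and $z$, and $z$ lies on no triangle. By (O2), the two atoms form a symmetry. ∎

**Proof of Lemma 2.** Identified traces have the same concept names, and every role atom of the quotient comes from one of $\mathcal U_p$. So all axioms in normal form remain true. A class is described by a root, at most $k+1$ letters, and a number below $2N$. This description determines those of its successors, so the quotient can be generated within the stated time.

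Let $g:q\to\mathcal C^{k,N}_p$. We define $g':q\to\mathcal U_p$, putting $g'(y)=g(y)$ whenever $g(y)\in\mathrm{var}(p)$. Let $X$ be a connected component of the remaining variables. These variables are quantified, their images share one root $a$, and $r(y,z)\in q$ with $y\in X$ implies $z\in X$.

*Levels.* Every atom within $X$ increases the length of the image by one modulo $N$. Consider a cycle of atoms in $X$, including loops and pairs of atoms on one edge. Its numbers of forward and backward atoms are congruent modulo $N$. They are equal, since it has at most $|X|<N$ atoms. Hence there is an $\ell:X\to\mathbb N$ with minimum $0$ that increases by one along every atom within $X$.

Suppose that $r(z,y)\in q$ with $z\notin X$ and $y\in X$. Then $g(z)=a$, and $g(y)$ consists of one trace of length $1$. Lengths below $N$ are recorded exactly. By induction on the distance from $y$, each image of a variable in $X$ thus has an exact length, which is at most $|X|$. It follows that $\ell$ is this length minus one. Consequently:

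> (∗) If an atom enters $X$ from outside, then it enters at level $0$, and all variables of level $0$ are mapped to traces of length $1$.

*Letters.* For $y\in X$ and $0\le i\le\ell(y)$, let $K_i(y)$ be the component of $y$ in $\{z\in X\mid\ell(z)\ge i\}$. It contains a variable of level $i$, namely the first one on a walk from $y$ to level $0$. With levels $\ell-i$, it is a cone. For Condition 3, use (∗) and note that the role in the last letter of $g(z)$ is a subrole of every role entering $z$.

We claim that the images of all variables of level $i$ in $K_i(y)$ have the same last letter. As $\mathrm{sd}(q)\le k$, any two of them are joined by a path with levels in $\{i,\dots,i+k\}$. At a variable $z$ of level $i+j$ on this path, consider the $(j+1)$-st letter from the end of $g(z)$. It is recorded because $j\le k$. It does not change along the path, since following an atom forwards appends one letter and increases $j$ by one. This proves the claim. Call the common letter $\lambda_i(y)$.

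For $i<\ell(y)$, take a walk from $y$ that stops on first reaching level $i$. Its last step uses an atom $r(v,v')$, where $v\in K_i(y)$ has level $i$ and $v'\in K_{i+1}(y)$ has level $i+1$. So $\mathrm{tp}(\lambda_i(y))$ triggers $\lambda_{i+1}(y)$.

*The homomorphism.* Since $K_0(y)=X$, the letter $\lambda_0=\lambda_0(y)$ does not depend on $y$. Choose a trace $t\lambda_0$ in the image of a variable of level $0$, and put
$$g'(y)=t\,\lambda_0(y)\cdots\lambda_{\ell(y)}(y).$$
This is a trace with the same last letter as $g(y)$, so concept atoms are preserved. For an atom $r(y,z)$ within $X$, we have $K_i(y)=K_i(z)$ for all $i\le\ell(y)$. Thus $g'(z)$ extends $g'(y)$ by the last letter of $g(z)$, whose role is a subrole of $r$. Finally, if an atom enters $X$ at $y$, then (∗) gives $t=a$ and $g(y)=\{g'(y)\}$. So this atom is preserved as well. ∎

## C Proof of Proposition 1

For each $\mathcal{EL}$-subconcept $C$ in $\mathcal O$, introduce a fresh concept name $X_C$. Express $X_C\equiv C$ by normal form axioms over the names of the immediate subconcepts, and restate the axioms of $\mathcal O$ with the new names. The result $\mathcal O'$ has polynomial size and the same role inclusions. For CQs over $\Sigma$, containment under $\mathcal O$ and under $\mathcal O'$ coincide.

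Given a CQ $p$, obtain $p^\circ$ by replacing each $X_C(x)$ with a fresh copy of the tree of $C$, rooted at $x$. Then $p\equiv_{\mathcal O'}p^\circ$. We run the learner for $\mathcal O'$, send $p^\circ$ whenever it sends $p$, and restrict counterexamples to $\Sigma$. All answers are then correct for $\mathcal O'$. We translate the output in the same way.

Attaching trees directed away from their roots preserves membership in each class $\mathcal Q$. It remains to show $\mathrm{sd}(p^\circ)\le\mathrm{sd}(p)$. Let $K$ be a cone of $p^\circ$. If a fresh variable has level $0$, then $K$ is its subtree, by the proof of Lemma 1, and has depth $0$. Otherwise $K\cap\mathrm{var}(p)$ is a cone of $p$ with the same depth, because paths between old variables do not enter the attached trees. ∎

## D Proofs for Sections 3.3 and 3.4

Let $h:q_T\to\mathcal U_p$, and let $P=c_0,\dots,c_m$ be as in Cut. A walk in $q_T$ *follows $P$ up to $c_i$* if

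- its $h^*$-image is $c_0,\dots,c_i$ up to consecutive repetitions; and
- it starts at an answer variable if $c_0$ is one.

We say that $h$ *traverses* $P$ if some walk follows $P$ up to $c_m$ and, if $c_m$ is an answer variable, ends at an answer variable.

**Lemma 10.** *If $p$ is saturated and $h$ does not traverse $P$, then $\mathsf{Cut}(p,P)$ is positive.*

*Proof.* For $h^*(y)=c_i$, put $f(y)=c_i^1$ if some walk that follows $P$ up to $c_i$ ends at $y$, and $f(y)=c_i^0$ otherwise. For all other variables, put $f(y)=h^*(y)$.

Walks of length zero show that $f(y)=c_0^1$ whenever $h^*(y)=c_0$ and either $c_0$ is quantified or $y$ is an answer variable. As $P$ is not traversed, $f(y)=c_m^0$ whenever $h^*(y)=c_m$ and either $c_m$ is quantified or $y$ is an answer variable. So $f$ avoids the deleted copies and preserves the head.

Let $y,z$ be adjacent. Extending walks by one step shows that $h^*(y)=h^*(z)$ implies $f(y)=f(z)$. It also shows that $f(y)=c_i^1$ and $h^*(z)=c_{i+1}$ imply $f(z)=c_{i+1}^1$. Thus no removed atom is needed, and Lemma 9 applies. ∎

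**Proof of Lemma 5.** Cut removes either all or none of the atoms between two variables, so it yields a cover. A section must send $c_0$ to $c_0^1$ and $c_m$ to $c_m^0$. It then sends some adjacent $c_i,c_{i+1}$ to the non-adjacent $c_i^1,c_{i+1}^0$, which is impossible.

Let $k=\mathrm{sd}(q_T)<\mathrm{sd}(p)$. Some cone $(K,\ell)$ of $p$ has variables $c,c'$ of level $0$ that are not connected within levels at most $k$. Let $P$ be the path chosen for them, and let $h:q_T\to\mathcal U_p$. By Lemma 10, it suffices to show that $h$ does not traverse $P$.

Suppose that some walk witnesses a traversal. Let $K'$ be the component of $\{y\mid h^*(y)\in K\}$ that contains it. For $y\in K'$ with $h(y)=bu$, put $\ell'(y)=\ell(b)+|u|$. Applying (O1) to the first and last steps at which $h^*$ changes, we find $y,y'$ on the walk with $h(y)=c$ and $h(y')=c'$. Both have level $0$.

We verify that $(K',\ell')$ is a cone. Its variables are quantified because those of $K$ are. Condition 2 follows from (O1) and Condition 2 for $K$. For Condition 3, let $\ell'(z)>0$. If $h(z)$ is anonymous, then all predecessors of $z$ are mapped to the parent of $h(z)$, and its last letter supplies a common subrole. Otherwise $h(z)$ has positive level in $K$, and Condition 3 for $K$ applies.

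Hence a path in $K'$ with levels at most $k$ joins $y$ and $y'$. Its $h^*$-image connects $c$ and $c'$ in $K$ within levels at most $k$, a contradiction. ∎

**Proof of Lemma 6.** The first projection makes Unwind a cover. It has no section:

- In Case (i), no copy of $a$ has a loop.
- In Case (ii), the numbers $\pm1,\dots,\pm e$ are distinct modulo $2e+1$. So the atoms between a copy of $a$ and a copy of $b$ stem from at most one $\alpha_j$.
- In Case (iii), a section has a constant second component along the rest of the cycle. But no atom joins $(a,i)$ and $(b,i)$.

For positivity, let $h:q_T\to\mathcal U_p$. We define $f$ from the root $x$ of $q_T$ downwards, starting with $f(x)=(h(x),0)$. Let $z$ be a child of $y$, so that exactly one atom joins them. If $h$ maps it to an atom $\alpha$ of $p$, let $f(z)$ be the copy of $h(z)$ whose index is that of $f(y)$ shifted by $\pm\nu(\alpha)$, according to the direction of the atom. Otherwise put $f(z)=f(y)$. Lemma 9 applies. ∎

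For the chordal case, we need a parity argument.

**Lemma 11.** *Let $q$ be chordal, $p$ saturated, and $h:q\to\mathcal U_p$. Let $C=c_0,\dots,c_{m-1}$ be a chordless cycle of $p$ with $m\ge4$ that contains a quantified variable. Let $F$ be the graph induced in $q$ by $\{y\mid h^*(y)\in C\}$, and call an edge of $F$ crossing if $h^*$ maps it to $\{c_{m-1},c_0\}$.*
1. *Every closed walk in $F$ has an even number of crossing steps.*
2. *If $F$ contains at most one answer variable, then $q\to\mathcal U_{\mathsf{Twist}(p,C)}$.*

*Proof.* For Point 1, take a shortest closed walk with an odd number of crossing steps. A repeated variable or a chord would split it into two shorter closed walks, one of them odd. So it is a chordless cycle.

As $C$ is chordless, $h^*$ maps each step to an edge or a single variable of $C$. The resulting closed walk on $C$ uses one edge an odd number of times. Counting uses at each variable shows that it uses every edge an odd number of times. Our cycle therefore has length at least $m$. It also contains a preimage of a quantified variable, and this preimage is quantified. This contradicts chordality.

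By Point 1, there is a map $\chi$ from the variables of $F$ to $\{0,1\}$ that changes exactly along crossing edges. For Point 2, choose it to be $0$ on the answer variable in $F$, if there is one. Put $f(y)=h^*(y)^{\chi(y)}$ on $F$ and $f(y)=h^*(y)$ elsewhere, and apply Lemma 9. ∎

**Proof of Lemma 7.** Like Cut, Twist yields a cover. A section would use one superscript throughout $c_0,\dots,c_{m-1}$, but $c_{m-1}^\varepsilon$ and $c_0^\varepsilon$ are not adjacent. So all candidates are strict.

Fix $h:q_T\to\mathcal U_p$. As the patterns agree, $h$ is a bijection between the answer variables of $q_T$ and those of $p$.

First suppose that $p$ is not chordal. If the chosen cycle has at most one answer variable, Point 2 of Lemma 11 applies. Otherwise, suppose that $h$ traverses all its arcs. Because of the bijection, the witnessing walks concatenate to a closed walk. It has exactly one crossing step, contradicting Point 1. So some arc is not traversed, and its Cut is positive by Lemma 10.

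Now let $r(a,b),r(c,b)$ be a symmetry of $p$, and suppose that $h$ traverses $a,b,c$. Then $q_T$ has a path $y_0,\dots,y_{t+1}$, $t\geq1$, with $h^*$-image $a,b,\dots,b,c$. By (O1), $h(y_0)=a$, $h(y_1)=h(y_t)=b$, and $h(y_{t+1})=c$. Choose $i\in\{1,\dots,t\}$ such that $h(y_i)$ is longest. Then $y_i$ is quantified, and $q_T$ contains atoms $s(y_{i-1},y_i),s(y_{i+1},y_i)$ for some $s$:

- If $t=1$, this holds with $s=r$, because the atoms of the symmetry are the only ones on their edges.
- If $t>1$, then $h(y_2)$ is anonymous, because $b$ has no loop. So $1<i<t$, and both $y_{i-1}$ and $y_{i+1}$ are mapped to the parent of $h(y_i)$. Without role inclusions, only one atom joins a trace to its parent.

In both cases, the images of these two atoms are not cyclic in $\mathcal U_p$, and their endpoints have no loops. Thus $y_{i-1},y_i,y_{i+1}$ have no loops either. As $q_T$ has no symmetry, one of the two atoms is cyclic. By (O2), it shares its edge with a second atom or lies on a triangle. Since the images of its endpoints have no loops, $h$ is injective on that edge or triangle. So its image is cyclic, a contradiction. Lemma 10 now gives a positive Cut. ∎

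**Proof of Lemma 3.** Every input is saturated and positive. This is clear for $q^\bot$. Inductively, $q_H$ is positive, and therefore so is the counterexample $q_E$. Hence $q_T$ maps to both universal models, to their quotients, and to the product of the quotients. That product is a model of $\mathcal O$, and is thus saturated.

Consider an iteration that replaces $p$ by $p'=\mathsf{minimize}(p^+)$. By Lemma 8, both have at most $n$ variables and $\pi:p'\to p$ is onto. If $\pi$ is bijective, then $p'$ has fewer atoms than $p$, since otherwise $\pi^{-1}$ would be a section. So each iteration increases the number of variables, or keeps it and decreases the number of atoms. There are thus polynomially many iterations.

The candidates can be listed in polynomial time. For cones, use Lemma 1. To find a chordless cycle of length at least four through a quantified variable $v$, try each pair of non-adjacent neighbours of $v$. Search for a shortest path between them that avoids $v$ and its other neighbours.

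Let $p$ be the output. It is minimal and maps to the input. By Lemma 5, $\mathrm{sd}(p)\le\mathrm{sd}(q_T)$. If $\mathcal Q=\mathrm{CQ}^{\rm csf}[w]$, then $p\in\mathcal Q$ by Lemma 7 and because $p$ has the pattern of $q_T$.

Finally, let $\mathcal Q\in\{\mathrm{ELIQ},\mathrm{ELQ}\}$. By Lemma 6, $p$ has no loops or cycles, and on each edge one atom implies all others. Since $q_T$ is connected, so is $p$, by (O1) and Point 2 of Lemma 8. Keeping one such atom per edge gives an equivalent ELIQ. If $q_T$ is an ELQ, the same argument shows that every variable of $p$ is reachable from the answer variable along forward atoms. The ELIQ is then an ELQ. ∎

## E Proof of Theorem 1

**Proof of Lemma 4.** For a variable $b$ of a minimal CQ, let $L(b)$ be the set of letters occurring in traces with root $b$. Call $b$ *absorbed* if it is quantified, occurs in no role atom, and $\mathrm{tp}(b)\subseteq\mathrm{tp}(\lambda)$ for some $\lambda\in L(b)$. Put
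$$\omega(b)=(|\Sigma|+2)\,|L(b)|+\begin{cases}0&\text{if $b$ is absorbed,}\\ |\mathrm{tp}(b)|+1&\text{otherwise.}\end{cases}$$
Let $W(p)$ be the number of role atoms of $p$ plus $\sum_b\omega(b)$. Minimal CQs have at most $n$ variables, so $W$ is polynomially bounded.

Let $p=p_i$, $p'=p_{i+1}$, and $g:p'\to\mathcal U_p$. By Lemma 8, $g^*$ is onto, so the number of variables never decreases. It suffices to show that $W(p')<W(p)$ when $g^*$ is bijective.

In that case, the second alternative of (O1) cannot occur. So $g$ maps the role atoms of $p'$ injectively to role atoms of $p$. Let $b\in\mathrm{var}(p')$ and $c=g^*(b)$. Point 1 of Lemma 8 gives $L(b)\subseteq L(c)$. If the inclusion is strict, then $\omega(b)<\omega(c)$. If $L(b)=L(c)$, there are two cases.

- If $g(b)$ is anonymous, then $b$ is quantified and occurs in no role atom. The last letter of $g(b)$ witnesses that $b$ is absorbed.
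- If $g(b)=c$, then $\mathrm{tp}(b)\subseteq\mathrm{tp}(c)$, and $b$ is absorbed whenever $c$ is.

Thus $\omega(b)\le\omega(c)$. Equality implies that $L(b)=L(c)$, and that $c$ is absorbed or $\mathrm{tp}(b)=\mathrm{tp}(c)$.

Hence $W(p')\le W(p)$. Suppose that equality holds. Then every role atom of $p$ is an image under $g$, and $\omega(b)=\omega(g^*(b))$ for all $b$. Map each absorbed $c=g^*(b)$ to a trace with root $b$ whose last letter $\lambda$ satisfies $\mathrm{tp}(c)\subseteq\mathrm{tp}(\lambda)$. Such a trace exists because $L(b)=L(c)$. Map every other $c=g^*(b)$ to $b$. This is a homomorphism $p\to\mathcal U_{p'}$, contrary to the assumption. ∎

**Proof of Theorem 1.** By Lemma 3, all hypotheses are minimal, are posed as members of $\mathcal Q$, and have symmetry depth at most $\mathrm{sd}(q_T)$. By Lemmas 3 and 8, we always have $k\le\mathrm{sd}(q_T)<n$ and $N\le n+1$. Line 5 increases $k$ or $N$, so it is executed at most $2n$ times.

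Suppose that Line 4 replaces $q_H$ by $p$. Since $p$ maps to the product, it maps to both factors. Lemma 2 gives $p\to\mathcal U_{q_H}$ and $p\to\mathcal U_{q_E}$. If also $q_H\to\mathcal U_p$, then $q_H\to\mathcal U_{q_E}$ by Lemma 8. This is impossible, because $q_E$ is a positive counterexample.

The hypotheses thus form a sequence as in Lemma 4, and Line 2 is executed polynomially often. The algorithm therefore terminates, which it does only with a correct hypothesis. By Lemmas 1–3 and the bounds on $k$ and $N$, each line runs within the stated time. ∎

## F Proof of Theorem 2

Let $d\ge2$, $\mathcal O=\emptyset$, and $\Sigma=\{r\}$. For each $S\subsetneq\{1,\dots,d\}$ with $1\in S$, let $q_S$ have the atoms
$$r(x,y_1),\quad r(y_1,y_2),\quad r(y_2,y_3),\quad r(y_3,x').$$
Its head has $x$ at the positions in $S$ and $x'$ elsewhere. These $2^{d-1}-1$ queries are pairwise inequivalent and belong to $\mathrm{CQ}^{\rm csf}$.

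On a constant tuple $(a,\dots,a)$, they all state that $a$ lies on a closed directed walk of length four. A non-constant tuple $\bar a$ can be an answer to $q_S$ only if $S=S(\bar a):=\{i\mid a_i=a_1\}$. Let $Z_m$ be the directed $r$-cycle of length $m$ with a constant head. Then $Z_4$ satisfies every $q_S$, and $Z_8$ satisfies none.

The oracle maintains a set of possible targets, initially all $q_S$. A membership query with a constant tuple receives their common answer. One with a non-constant tuple $\bar a$ receives the answer no, and $q_{S(\bar a)}$ is discarded. An equivalence query $q_H\in\mathrm{CQ}^{\rm csf}$ is answered by the first applicable rule.

1. If $q_H\not\to Z_4$, return $Z_4$ as a positive counterexample.
2. If the head of $q_H$ is not constant, obtain $\bar a$ from it by replacing its first variable everywhere by $0$ and all other variables by $1$. Since $q_H$ uses only $r$, the tuple $\bar a$ is an answer to $q_H$ on the ABox of all $r$-atoms over $\{0,1\}$. Return this as a negative counterexample, and discard $q_{S(\bar a)}$.
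3. Otherwise, $q_H$ is chordal, has one answer variable, and maps to $Z_4$. The Twist of $Z_4$ is $Z_8$, so $q_H\to Z_8$ by Lemma 11. Return $Z_8$ as a negative counterexample.

Every answer is correct for all remaining targets, and each query discards at most one. The learner cannot stop while two targets remain, so it needs at least $2^{d-1}-2$ queries. All targets and counterexamples have size $O(d)$, which rules out polynomial query learnability. ∎
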